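# On the limits of instance optimality in the stochastic expert setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent stochastic experts with binary losses, or with losses from a natural exponential family, Follow the Leader is as good on every instance as the best permutation invariant strategy that knows the loss distributions. We determine how much of this guarantee any strategy can keep when the distributions are only ordered by monotone likelihood ratio. We measure the optimal competitive ratio for the pseudo-regret over $T\ge2$ trials, in the worst case over the number of experts. For losses in $[0,1]$ it is exactly $T/2$, and it is attained by ignoring all data after the first trial. For losses with $m\ge3$ values it is $\frac{J-1}{2J-1}T+o(T)$, where $J=\lceil m/2\rceil$. A third loss value thus raises the ratio from $1$ to about $T/3$. The lower bounds hold even for finite ordered families known to the learner. For fixed $m\ge3$, polynomially many experts are necessary and sufficient for a ratio linear in $T$.

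*Keywords:* Prediction with expert advice, Follow the Leader, Pseudo-regret, Permutation invariance, Monotone likelihood ratio

## 1. Introduction

Kotłowski [1] proved that Follow the Leader (FL) is minimax when independent experts draw their losses i.i.d. from Bernoulli distributions, or from a one-dimensional natural exponential family. He derived this from a much stronger property: on *every* instance, FL is at least as good as every permutation invariant strategy, including those designed with knowledge of the distributions. We call this property *instance optimality*. For losses in $[0,1]$ he obtained minimaxity only, using binarization. He also asked whether minimaxity of FL can hold when cumulative losses are not a sufficient statistic.

We ask how far instance optimality extends beyond sufficiency, allowing any strategy and any multiplicative factor. We keep a structural feature of the models above: the experts are ordered by monotone likelihood ratio, so a smaller loss is always evidence of a better expert. Let $\rho$ be the smallest factor such that, for any number of experts, some strategy has pseudo-regret at most $\rho$ times that of the best permutation invariant strategy on all ordered instances. We obtain the following values.

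| Number of loss values | Optimal factor over $T\ge2$ trials |
|---|---|
| $2$ | $1$, by [1] |
| $3$ or $4$ | $T/3+o(T)$ |
| $2J-1$ or $2J$, with $J\ge2$ | $\frac{J-1}{2J-1}T+o(T)$ |
| infinitely many, bounded | exactly $T/2$ |

Playing uniform weights already gives the factor $T$. With three loss values and many experts, learning therefore improves on guessing by at most a factor of three under this criterion.

The obstruction is easy to describe. One expert has had a single excellent trial, another has had two good trials, and their other losses are ordinary. A strategy that knows the distributions can be almost certain which record belongs to a best expert. We construct instances that reverse the answer while leaving the law of the entire loss table almost unchanged. These instances have very small gaps. However, with a fourth loss value, a polynomial lower bound in the number of experts survives even when an additive error $o(\sqrt T)$ is allowed.

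The closest earlier work, besides [1], is the theory of uniformly best invariant selection rules of Bahadur and Goodman [2], Lehmann [3] and Eaton [4]. Our Lemma 1 is their exchange argument. Applying that theory requires a monotone likelihood ratio for the whole sample, and having this for all sample sizes essentially characterizes exponential families [5]. That characterization does not quantify what is lost outside them. Liese and Miescke [6] study adaptive selection through error exponents, for a fixed finite model and a growing sample. Our lower bound comes from a different regime, in which the number of experts is large.

Benchmarks that know the distribution up to a permutation also occur in distribution estimation [7]. Compton and Valiant [8] prove positive and negative results on matching instance-wise testing rates in location estimation. We know of no earlier determination of the ratios above.

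Section 2 defines the problem and Section 3 proves the lower bound. Sections 4 and 5 give matching strategies for infinite and finite sets of losses. Section 6 treats the dependence on the number of experts, and Section 7 lists open problems.

## 2. Problem setting

### 2.1. The competitive ratio

There are $K\ge2$ experts and $T\ge2$ trials. The losses $\ell_{t,k}$ lie in a bounded Borel set $\mathcal X\subset\mathbb R$. They are independent, with $\ell_{t,k}\sim P_k$. Write $\boldsymbol P=(P_1,\dots,P_K)$, let $\mu_k$ be the mean of $P_k$, and let $\Delta_k=\mu_k-\min_j\mu_j$.

A strategy $\boldsymbol\omega$ chooses a probability vector $\boldsymbol w_t$ based on the first $t-1$ trials. Its *risk* at trial $t$ is $\mathbb E[\boldsymbol w_t\cdot\boldsymbol\Delta]$, and its *pseudo-regret* is
$$R(\boldsymbol\omega,\boldsymbol P)=\sum_{t=1}^T\mathbb E[\boldsymbol w_t\cdot\boldsymbol\Delta].$$

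As in [1], a function $\boldsymbol f$ from loss tables to $\mathbb R^K$ is *permutation invariant* if relabelling the experts relabels its coordinates in the same way. For such a function,
$$\mathbb E_{\boldsymbol P}f_u=\mathbb E_{\boldsymbol P^{(uk)}}f_k, \tag{1}$$
where $\boldsymbol P^{(uk)}$ is $\boldsymbol P$ with $P_u$ and $P_k$ exchanged.

Let $R^*(\boldsymbol P)$ be the smallest pseudo-regret on $\boldsymbol P$ of a permutation invariant strategy. The minimizer may depend on $\boldsymbol P$. A strategy is *$\rho$-competitive* on a class of instances if $R(\boldsymbol\omega,\boldsymbol P)\le\rho R^*(\boldsymbol P)$ throughout the class.

### 2.2. Ordered experts

A finite list of distributions is *ordered* if it can be numbered so that its densities, with respect to a common measure, satisfy
$$p_i(x)p_j(y)\ge p_i(y)p_j(x)\qquad(i<j,\ x\le y). \tag{2}$$
Then $P_i$ is stochastically smaller than $P_j$, so $\Delta_i\le\Delta_j$. The learner does not know the numbering. Bernoulli distributions are always ordered, as are members of a natural exponential family.

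Let $\rho(\mathcal X,K,T)$ be the infimum of all $\rho$ for which some strategy is $\rho$-competitive on all ordered instances supported on $\mathcal X$. Put
$$\rho(\mathcal X,T)=\sup_K\rho(\mathcal X,K,T).$$
For $|\mathcal X|\ge2$ these ratios are at least $1$, by symmetrization [1, Theorem 2]. For $|\mathcal X|=2$ they equal $1$ [1, Corollary 5].

### 2.3. The best permutation invariant strategy

Assigning the distributions to the experts by a uniformly random permutation does not change the risk of an invariant strategy. Under this assignment, let $g_k$ be the conditional expectation of the gap of expert $k$, given the first $t-1$ trials. The smallest risk of an invariant strategy at trial $t$ is then $r_t=\mathbb E\min_kg_k$, and
$$R^*(\boldsymbol P)=\sum_{t=1}^Tr_t,\qquad r_t\le r_1=\frac1K\sum_k\Delta_k. \tag{3}$$

**Lemma 1.** *Let $\boldsymbol P$ be ordered. If the sorted past losses of expert $k$ are coordinatewise at most those of expert $l$, then $g_k\le g_l$.*

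**Proof.** Let $a_i(k)=\prod_{q<t}p_i(\ell_{q,k})$. Multiplying (2) over the sorted losses gives $a_i(k)a_j(l)\ge a_j(k)a_i(l)$ for $i<j$. Apply Bayes' formula to $g_k-g_l$, and pair the assignments that differ by exchanging the distributions of $k$ and $l$. Each pair contributes a nonnegative multiple of
$$(\Delta_i-\Delta_j)\bigl(a_i(k)a_j(l)-a_j(k)a_i(l)\bigr)\le0.\qquad\square$$

## 3. The lower bound

**Theorem 2.** *For each $J\ge2$ there are $\gamma,C,K_0>0$ with the following property. Let $|\mathcal X|\ge2J-1$, $K\ge K_0$ and $T\ge2$. There is an ordered family $\mathcal P$ of $2J+1$ distributions on $\mathcal X$, depending on $K$ and $T$, such that every strategy that is $\rho$-competitive on $\mathcal P^K$ satisfies*
$$\rho\ \ge\ \frac{(J-1)T+1-CTK^{-\gamma}}{2J-1+CTK^{-\gamma}}.$$
*In particular, $\rho(\mathcal X,T)\ge\frac{(J-1)T+1}{2J-1}$.*

In this section and in Appendix A, constants in $O(\cdot)$ depend only on $J$.

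### 3.1. The family

Put $D=2J-2$ and choose $x_0>x_1>\dots>x_D$ in $\mathcal X$. We say that the loss $x_a$ has *level* $a$, so higher levels are better. Set
$$B=8JD+3,\qquad \sigma=2B+1,\qquad \delta=K^{-1/(\sigma(2D-1))}.$$
Taking $K_0$ large makes $\delta$ as small as needed.

For $j=0,\dots,J-1$ and $a=1,\dots,D$, let $e_j(a)=1$ if $a\in\{j,D-j\}$, and let $e_j(a)=3$ otherwise. Define distributions on the levels by
$$p_{s,j}(a)=\frac{\delta^{sa+e_j(a)}}{T},\qquad Q(a)=\frac{\delta^{2\sigma a}}{T}\qquad(1\le a\le D),$$
with the remaining mass on level $0$. The *slope* $s$ determines the quality of an expert. The index $j$ determines how it most likely reaches a total level of $D$. The construction works because these two parameters can be chosen separately.

The family $\mathcal P$ consists of $Q$ and, for each $j$, a *strong* and a *weak* distribution:
$$S_j=p_{4(j+1),j},\qquad W_j=p_{4(J+j+1),j}.$$

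To check that $\mathcal P$ is ordered, regard $Q$ as having slope $2\sigma$ and $e\equiv0$. Take two members $p,p'$ with slopes $s<s'$, so that $s'-s\ge4$. For $a\ge1$,
$$p(a)/p'(a)=\delta^{-(s'-s)a+e(a)-e'(a)}.$$
The exponent is nonincreasing in $a$ and is at most $-1$ at $a=1$. At level $0$ the ratio is at most $2\le1/\delta$. Thus $\mathcal P$ is ordered by slope, and
$$p'(a)\le\delta\,p(a)\qquad(a\ge1). \tag{4}$$

### 3.2. Indistinguishable scenarios

Let $d_j$ be the number of nonzero entries of the pair $(j,D-j)$. Thus $d_0=1$, and $d_j=2$ for $j\ge1$. Give $p_{s,j}$ the *size*
$$N_{s,j}=\delta^{-1/2-sD-d_j}\le\delta^{-B}.$$

We define $J$ random instances, called *scenarios*. In scenario $i\in\{0,\dots,J-1\}$, the experts receive their distributions independently. Each of $S_i$ and $W_j$, $j\ne i$, is received with probability equal to its size divided by $K$. Otherwise the expert receives $Q$, which happens with probability at least $1/2$. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation over both the instance and the losses.

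The *row* of an expert after $n$ trials is its sequence of levels. A row is *heavy* if its sum is at least $D$, and *light* otherwise. It has *mark $j$* if its nonzero entries are exactly those of $(j,D-j)$, in any order. A row has at most one mark.

An expert with a heavy row is a *misfit* unless, for some $j$, its row has mark $j$ and its distribution is $S_j$ or $W_j$. The following estimates are proved in Appendix A.

**Lemma 3.** *For $0\le n<T$, the following hold after $n$ trials of any scenario $i$.*

*(a) A misfit exists with probability $O(\delta^{1/2})$.*

*(b) Given the loss table, an expert with a light row is strong with probability $O(\delta)$.*

*(c) The probability that no strong expert has mark $i$ is at most $\exp\bigl(-\tfrac12\delta^{-1/2}\binom n{d_i}T^{-d_i}\bigr)$.*

*(d) The law of the loss table is within total variation distance $O(\delta^{1/4})$ of its law in scenario $0$.*

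**Proof of Theorem 2.** Fix a strategy $\boldsymbol\omega$, and draw an expert $k_t$ from $\boldsymbol w_t$. In scenario $i$, a strong expert without mark $i$ is a misfit or has a light row. Parts (a), (b) and (d) of Lemma 3 give
$$\mathbb P_i(k_t\text{ is strong})\le\mathbb P_0(k_t\text{ has mark }i)+O(\delta^{1/4}).$$
The marks exclude each other, and there are none before the first trial. Hence
$$\sum_i\mathbb P_i(k_t\text{ is strong})\le\mathbf 1\{t\ge2\}+O(\delta^{1/4}). \tag{5}$$

Write the mean loss of $S_i$ as $x_0-u_i$, with $u_i>0$. By (4), every other distribution in scenario $i$ has mean in $[x_0-\delta u_i,x_0]$. The size of $S_i$ exceeds $1/\delta$, so a strong expert exists with probability at least $1-\delta$. When one exists, all non-strong experts have gap at least $(1-\delta)u_i$.

The expected risk at trial $t$ is therefore at least $u_i\bigl(1-2\delta-\mathbb P_i(k_t\text{ is strong})\bigr)$. Summing with (5),
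$$\sum_i\frac{\mathbb E_iR(\boldsymbol\omega,\boldsymbol P)}{u_i}\ge J+(T-1)(J-1)-O(T\delta^{1/4}). \tag{6}$$

To bound the benchmark in scenario $i$, play uniformly on the experts with mark $i$, or on all experts if there are none. This strategy is permutation invariant. It chooses a best expert whenever some strong expert has mark $i$ and there is no misfit. Otherwise its gap is at most $u_i$.

The first $d_i$ trials cost at most $d_iu_i$. The bounds in Lemma 3(c), summed over $n\ge d_i$, are at most
$$\int_0^\infty\exp\bigl(-\tfrac14\delta^{-1/2}(x/T)^{d_i}\bigr)\,dx=O(T\delta^{1/4}).$$
Together with Lemma 3(a) and $\sum_id_i=2J-1$, this gives
$$\sum_i\frac{\mathbb E_iR^*(\boldsymbol P)}{u_i}\le2J-1+O(T\delta^{1/4}). \tag{7}$$

For a $\rho$-competitive strategy, the left side of (6) is at most $\rho$ times the left side of (7). The theorem follows with $K^{-\gamma}=\delta^{1/4}$. $\square$

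## 4. Losses in a bounded interval

Let *frozen FL* play uniform weights in the first trial, and uniform weights on the leaders of the first trial ever after.

**Theorem 4.** *Frozen FL is $T/2$-competitive on all ordered instances. If $\mathcal X$ is infinite, for instance $\mathcal X=[0,1]$, then $\rho(\mathcal X,T)=T/2$ for every $T\ge2$.*

**Proof.** By Lemma 1, the leaders of the first trial have risk $r_2$. By (3), the pseudo-regret of frozen FL is
$$r_1+(T-1)r_2\le\frac T2(r_1+r_2)\le\frac T2R^*(\boldsymbol P).$$
For infinite $\mathcal X$, let $J\to\infty$ in Theorem 2. $\square$

## 5. Losses with finitely many values

We now show that the coefficient of $T$ in Theorem 2 is optimal for every number of loss values.

**Theorem 5.** *Let $|\mathcal X|=m\ge3$, $J=\lceil m/2\rceil$ and $T\ge2$. With an absolute constant $C$,*
$$\frac{(J-1)T+1}{2J-1}\ \le\ \rho(\mathcal X,T)\ \le\ \frac{J-1}{2J-1}\,T+C\,T^{2/3}(\ln T)^{1/3}.$$

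The strategy uses two trials to produce $J$ candidates, one of which is an optimal choice for the benchmark. It then checks each candidate against a random expert, which limits the cost of the wrong candidates. All its parts are permutation invariant, so in the analysis we number the experts as in (2).

### 5.1. Candidates

Identify the loss values with their ranks $1,\dots,m$. Let $z_k$ be the sorted pair of the first two losses of expert $k$. Under the coordinatewise order, the pairs $(a,b)$ with $a\le b$ are partitioned into the $J$ chains
$$\mathcal C_j=\{(a,b):\min(a,m+1-b)=j\},\qquad j=1,\dots,J.$$
Put $\kappa_j(z)=|\{x\in\mathcal C_j:z\not\le x\}|$, and let $\boldsymbol w^j$ be uniform on the experts minimizing $\kappa_j(z_k)$. This is the standard construction showing that the dimension of a partial order is at most its width [9].

The function $\kappa_j$ is nondecreasing. Hence $w^j_k$ is nonincreasing in the losses of expert $k$, and nondecreasing in the losses of the others. By (1) and stochastic ordering, $\mathbb Ew^j_u\ge\mathbb Ew^j_k$ for $u<k$. Since the gaps are nondecreasing,
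$$\mathbb E[\boldsymbol w^j\cdot\boldsymbol\Delta]\le r_1. \tag{8}$$

Call an event *symmetric* if it depends only on the first two trials and is unchanged by relabelling the experts.

**Lemma 6.** *For every ordered $\boldsymbol P$ there is a partition of the sample space into symmetric events $E_1,\dots,E_J$ such that*
$$\sum_j\mathbb E[\mathbf 1_{E_j}\,\boldsymbol w^j\cdot\boldsymbol\Delta]=r_3.$$

**Proof.** By Lemma 1, experts with the same pair have the same $g_k$. Moreover, $\min_kg_k$ is attained at a minimal element $x$ of $\{z_1,\dots,z_K\}$. Suppose $x\in\mathcal C_j$. Every observed pair $z\ne x$ satisfies $z\not\le x$, and hence $z\not\le x'$ for all $x'\le x$. As $\mathcal C_j$ is a chain, $\kappa_j(z)>\kappa_j(x)$. Thus $\boldsymbol w^j\cdot\boldsymbol g=\min_kg_k$.

Let $E_j$ be the event that $j$ is the first index with this last property. Then $\sum_j\mathbf 1_{E_j}\boldsymbol w^j$ is an invariant rule that attains $r_3$. $\square$

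Inequality (8) does not by itself control the risk of $\boldsymbol w^j$ on the event $E_j^c$. The next lemma shows that restricting to such an event cannot create much preference for the worse of two similar experts.

**Lemma 7.** *Let $E$ be symmetric and put $\pi_k=\mathbb E[\mathbf 1_Ew^j_k]$. For $u<k$,*
$$\pi_k-\pi_u\le4\,\mathrm{TV}(P_u,P_k)\,\mathbb Ew^j_k.$$

**Proof.** Define, almost surely,
$$\Lambda=\prod_{q=1}^2\frac{p_u(\ell_{q,k})}{p_k(\ell_{q,k})}\cdot\frac{p_k(\ell_{q,u})}{p_u(\ell_{q,u})}.$$
By (1), $\pi_u\ge\mathbb E[\mathbf 1_Ew^j_k\Lambda]$. Therefore $\pi_k-\pi_u\le\mathbb E[w^j_k(1-\Lambda)_+]$. Also,
$$(1-\Lambda)_+\le\sum_{q=1}^2\left[\Bigl(1-\frac{p_u}{p_k}(\ell_{q,k})\Bigr)_++\Bigl(1-\frac{p_k}{p_u}(\ell_{q,u})\Bigr)_+\right].$$

Each of the four terms depends on one loss and has mean $\mathrm{TV}(P_u,P_k)$. By (2), the terms of the first kind are nondecreasing in $\ell_{q,k}$, and those of the second kind are nonincreasing in $\ell_{q,u}$. In each case $w^j_k$ is monotone in the opposite direction. Chebyshev's association inequality, applied to that loss with the others fixed, completes the proof. $\square$

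### 5.2. Checking a candidate

Fix $n\ge4$, and put $\eta=\sqrt{2\ln n/n}$ and $\beta=4/n$. Let $\widehat F_k$ be the empirical distribution function of expert $k$ over trials $3,\dots,n+2$. To *check* a candidate $k$, draw an expert $u$ uniformly at random, and replace $k$ by $u$ if
$$\max_v\bigl(\widehat F_u(v)-\widehat F_k(v)\bigr)>\eta.$$
Let $s_{ku}$ be the probability of replacement, given $k$ and $u$.

The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that $\mathbb P(\|\widehat F_k-F_k\|_\infty>x)\le2e^{-2nx^2}$. So both empirical distribution functions are accurate to within $\eta/2$, except with probability $\beta$. For $u<k$, the difference $p_u-p_k$ changes sign at most once, so $\max_v(F_u(v)-F_k(v))=\mathrm{TV}(P_u,P_k)$. Consequently, for $u<k$,
$$s_{uk}\le\beta,\qquad\text{and}\qquad 1-s_{ku}\le\beta\ \text{ if }\ \mathrm{TV}(P_u,P_k)>2\eta. \tag{9}$$

Let $\widetilde{\boldsymbol w}^j$ be the weight vector obtained by drawing a candidate from $\boldsymbol w^j$ and checking it, averaged over both draws.

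**Lemma 8.** *For every ordered $\boldsymbol P$,*
$$\sum_{j=1}^J\mathbb E[\widetilde{\boldsymbol w}^j\cdot\boldsymbol\Delta]\le r_3+(J-1)r_1+J(2\beta+8\eta)r_1.$$

**Proof.** The check is independent of the first two trials. The expected gap after checking candidate $k$ is
$$G_k=\frac1K\sum_u\bigl(s_{ku}\Delta_u+(1-s_{ku})\Delta_k\bigr).$$
By (9), $G_k\le\Delta_k+\beta r_1$. Thus
$$\mathbb E[\mathbf 1_{E_j}\,\boldsymbol w^j\cdot\boldsymbol G]\le\mathbb E[\mathbf 1_{E_j}\,\boldsymbol w^j\cdot\boldsymbol\Delta]+\beta r_1. \tag{10}$$

For the complementary event, put $\pi_k=\mathbb E[\mathbf 1_{E_j^c}w^j_k]$. Then
$$\sum_k\pi_k(G_k-r_1)=\frac1K\sum_{u<k}(\Delta_k-\Delta_u)\bigl[(1-s_{ku})\pi_k-(1-s_{uk})\pi_u\bigr].$$
If $\mathrm{TV}(P_u,P_k)>2\eta$, the bracket is at most $\beta\pi_k$. Otherwise, (9) bounds it by $\beta\pi_k+(1-\beta)(\pi_k-\pi_u)$. By Lemma 7, in both cases it is at most $(\beta+8\eta)\mathbb Ew^j_k$.

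Using $0\le\Delta_k-\Delta_u\le\Delta_k$ and (8), we obtain
$$\mathbb E[\mathbf 1_{E_j^c}\,\boldsymbol w^j\cdot\boldsymbol G]\le\mathbb P(E_j^c)\,r_1+(\beta+8\eta)r_1. \tag{11}$$
Add (10) and (11), and sum over $j$. The claim follows from Lemma 6 and $\sum_j\mathbb P(E_j^c)=J-1$. $\square$

**Proof of Theorem 5.** The lower bound is Theorem 2. For the upper bound, play uniform weights during the first $n+2$ trials. In all remaining trials play
$$\frac1{2J-1}\Bigl((J-1)\boldsymbol w^{\mathrm{fl}}+\sum_{j=1}^J\widetilde{\boldsymbol w}^j\Bigr),$$
where $\boldsymbol w^{\mathrm{fl}}$ is uniform on the leaders of the first trial. By Lemma 8 and $J\ge2$, the risk in each remaining trial is at most
$$\frac{(J-1)(r_1+r_2)+r_3}{2J-1}+(2\beta+8\eta)r_1\le\Bigl(\frac{J-1}{2J-1}+2\beta+8\eta\Bigr)R^*(\boldsymbol P).$$
Each initial trial costs $r_1\le R^*(\boldsymbol P)$. The competitive ratio is therefore at most
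$$\frac{J-1}{2J-1}T+n+2+T(2\beta+8\eta).$$
Take $n=\max\{4,\lceil T^{2/3}(\ln T)^{1/3}\rceil\}$. $\square$

## 6. Dependence on the number of experts

For a fixed finite set of at least three loss values, the ratio grows polynomially in $K$ until it reaches order $T$.

**Theorem 9.** *There are absolute constants $c,C,\gamma>0$ such that, for $|\mathcal X|=m\ge3$ and all $K,T\ge2$,*
$$c\min\{T,K^\gamma\}\le\rho(\mathcal X,K,T)\le\min\{T/2,\ CmK^2\ln(mK)\}.$$

The lower bound is Theorem 2 with $J=2$, together with $\rho\ge1$ for bounded $K$. The upper bound follows from Theorem 4 and Appendix B.

The gaps in Section 3 are very small, so one might hope to avoid the dependence on $K$ by allowing an additive term. With four loss values this fails.

**Corollary 10.** *Let $|\mathcal X|\ge4$, and fix a sufficiently large $K$. Suppose that there are strategies $\boldsymbol\omega_T$ and a number $\rho$ such that*
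$$R(\boldsymbol\omega_T,\boldsymbol P)\le\rho R^*(\boldsymbol P)+o(\sqrt T)\qquad(T\to\infty),$$
*uniformly over ordered $\boldsymbol P$. Then $\rho\ge cK^\gamma$, for absolute constants $c,\gamma>0$.*

**Proof.** Use the construction with $J=2$, leaving a fourth value $x_{-1}>x_0$. Put $\theta=1/(K\sqrt T)$. Independently replace each loss $x_0$ by $x_{-1}$, with probability $1/2-\theta$ for strong experts and $1/2$ for the others.

The family remains ordered. Indeed, the likelihood ratio of a strong to a non-strong distribution at $x_{-1}$ and $x_0$ is its former value at $x_0$ times $1-2\theta$ and $1+2\theta$, respectively. Both values are at most $4\le1/\delta$. For all other pairs, both ratios equal the former one.

Compare this model with the one having $\theta=0$. The Kullback–Leibler divergence between the joint laws of the experts' types and the table is $O(KT\theta^2)=O(1/K)$. When $\theta=0$, the replacements are uninformative randomization. By Pinsker's inequality, (5) therefore still holds, with an extra error $O(K^{-1/2})$. The strategies used for (7) can ignore the replacements.

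Put $u=\theta(x_{-1}-x_0)$. The mean of a non-strong expert exceeds that of a strong one by $u+O(1/T)=(1+o(1))u$. For large fixed $K$ and $T\to\infty$, the proofs of (6) and (7) give
$$\sum_i\mathbb E_iR(\boldsymbol\omega_T,\boldsymbol P)\ge\frac{uT}2,\qquad\sum_i\mathbb E_iR^*(\boldsymbol P)\le2u\bigl(3+O(TK^{-\gamma})\bigr).$$
Since $uT$ is a positive constant times $\sqrt T$, dividing by $uT$ and letting $T\to\infty$ proves the claim. $\square$

## 7. Conclusions and open problems

The instance optimality of FL has no constant-factor extension to ordered experts that is uniform in $K$ and $T$, whatever strategy is used. In the worst case over $K$, the optimal ratio for the pseudo-regret is exactly $T/2$ on an interval. It is asymptotically $\frac{J-1}{2J-1}T$ on $2J-1$ or $2J$ values, for $J\ge2$. These results leave the minimax statements of [1] intact, and we claim no such lower bound for the expected regret.

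**Open problems.** We do not know whether the lower bound of Theorem 5 is exact for every $T$. It would be exact if Lemma 8 held for the unchecked candidates with no error term. The exponents of $K$ in Theorem 9 are far apart, and we have not tried to optimize them. The correct exponent is open already for three loss values.

## Appendix A. Proof of Lemma 3

For a row $y$ of length $n$, let $|y|$ be its sum and $h(y)$ its number of nonzero entries. Let $e_j(y)$ be the sum of $e_j$ over those entries. An integer $G\ge0$ has at most $2^G$ compositions, and a composition with $h$ parts can be placed in a row in $\binom nh\le T^h$ ways. Hence
$$\sum_{|y|=G}T^{-h(y)}\le2^G. \tag{A.1}$$

Every $p\in\mathcal P$ satisfies $p(0)^T\ge1-D\delta^5\ge1-\delta$. Write $p^n(y)$ for the probability of the row $y$ under $p$. Up to factors in $[1-\delta,1]$, the definitions give
$$N_{s,j}\,p_{s,j}^n(y)=T^{-h(y)}\delta^{-1/2+s(|y|-D)+e_j(y)-d_j}, \tag{A.2}$$
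$$K\,Q^n(y)=T^{-h(y)}\delta^{\sigma(2(|y|-D)+1)}. \tag{A.3}$$

**(a)** Let $y$ be heavy and without mark $j$. We claim that the exponent of $\delta$ in (A.2) is at least $1/2+|y|-D$.

If $|y|>D$, this follows from $s\ge4$ and $e_j(y)-d_j\ge-1$. If $|y|=D$, it suffices to show that $e_j(y)\ge3$. Otherwise $y$ has at most two nonzero entries, all in $\{j,D-j\}$, and their sum is $D$. This forces mark $j$, a contradiction.

The exponent in (A.3) obeys the same bound for every heavy row. By (A.1), the expected number of misfits is at most
$$(J+1)\sum_{G\ge D}2^G\delta^{1/2+G-D}=O(\delta^{1/2}).$$

**(b)** Let $\nu_i(y)$ be $K$ times the probability that a given expert has row $y$ in scenario $i$. For light $y$, (A.3) gives
$$\nu_i(y)\ge\tfrac14T^{-h(y)}\delta^{-\sigma}. \tag{A.4}$$
Strong experts contribute at most $T^{-h(y)}\delta^{-B}$ to $\nu_i(y)$. The pairs consisting of an expert's distribution and its row are independent across experts, so the other rows do not affect the posterior. The posterior is therefore at most $4\delta^{\sigma-B}=O(\delta)$.

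**(c)** At least $\binom n{d_i}$ rows have mark $i$. By (A.2), for each such row a given expert is strong and has that row with probability at least $\delta^{-1/2}T^{-d_i}/(2K)$. Apply independence of the $K$ experts.

**(d)** For heavy rows, (A.2), (A.3) and the estimates in (a) show that in every scenario
$$\nu_i(y)=T^{-h(y)}\Bigl(\delta^{-1/2}\,\mathbf 1\{y\text{ has a mark}\}+O(\delta^{1/2+|y|-D})\Bigr).$$
The main term does not depend on $i$.

For light rows, all $p\in\mathcal P$ satisfy $p^n(y)\le T^{-h(y)}$, so
$$|\nu_i(y)-KQ^n(y)|\le J\delta^{-B}T^{-h(y)}.$$
Combining these facts with (A.1) and (A.4),
$$\sum_y\bigl(\sqrt{\nu_i(y)}-\sqrt{\nu_0(y)}\bigr)^2\le\sum_{\text{heavy}}|\nu_i-\nu_0|+\sum_{\text{light}}\frac{(\nu_i-\nu_0)^2}{\nu_0}=O(\delta^{1/2})+O(\delta^{\sigma-2B}).$$
The right side is $O(\delta^{1/2})$. With $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, the left side is $K$ times the squared Hellinger distance between the laws of one row. The claim follows because $H^2$ is subadditive over products and $\mathrm{TV}\le H$. $\square$

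## Appendix B. Proof of the upper bound in Theorem 9

Number the experts as in (2). Write $F_k(v)=\sin^2\alpha_k(v)$ with $\alpha_k(v)\in[0,\pi/2]$, and put
$$h_k=\max_v\sin^2\bigl(\alpha_1(v)-\alpha_k(v)\bigr).$$
By stochastic ordering, $h_k$ is nondecreasing in $k$.

**A strategy.** After $n$ trials, let $N_{jk}(v)$ count the trials $q$ with $\ell_{q,j}\le v<\ell_{q,k}$. Play uniformly on the experts $k$ minimizing the score
$$\max_{j,v}\Bigl(\sqrt{N_{jk}(v)}-\sqrt{N_{kj}(v)}\Bigr).$$
The counts are binomial, and
$$\sqrt{\mathbb EN_{jk}(v)}-\sqrt{\mathbb EN_{kj}(v)}=\sqrt n\,\sin\bigl(\alpha_j(v)-\alpha_k(v)\bigr).$$

For a binomial $N$, the Chernoff bound and $\mathrm{KL}\ge H^2$ give $\mathbb P(|\sqrt N-\sqrt{\mathbb EN}|\ge x)\le2e^{-x^2}$. If all these deviations are below $x=\sqrt{nh_k}/4$, then expert $1$ has score below $2x$ and expert $k$ has score above $2x$. So expert $k$ is chosen with probability at most $2mK^2e^{-nh_k/16}$. Summing over the trials,
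$$R(\boldsymbol\omega,\boldsymbol P)\le\sum_k\Delta_k\min\Bigl\{T,\frac{C'\ln(mK)}{h_k}\Bigr\} \tag{B.1}$$
for an absolute constant $C'$.

**The benchmark.** We first show that
$$H^2(P_1,P_k)\le2mh_k. \tag{B.2}$$
This is a simple case of the reverse data processing inequality of [11].

If $p_1(v)>p_k(v)$, summing (2) over $x\le v$ gives $p_k(v)/p_1(v)\ge F_k(v)/F_1(v)$. Since $p_1(v)\le F_1(v)$,
$$\bigl(\sqrt{p_1(v)}-\sqrt{p_k(v)}\bigr)^2\le\bigl(\sqrt{F_1(v)}-\sqrt{F_k(v)}\bigr)^2.$$
If $p_1(v)<p_k(v)$, the same argument applies to the upper tails. In either case the term is at most the squared Hellinger distance between two thresholded losses. At the relevant threshold this distance is $2-2\cos(\alpha_1-\alpha_k)\le2h_k$, which proves (B.2).

Now let $\pi_k$ be the expected weight of expert $k$ under an invariant strategy after $n$ trials. The set
$$A=\{k:nh_k\le1/(128mK)\}$$
is an initial segment of the experts. For $j,k\in A$, identity (1), data processing for $H$ and (B.2) give
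$$|\sqrt{\pi_j}-\sqrt{\pi_k}|\le\sqrt{2n}\,H(P_j,P_k)\le\frac1{\sqrt{8K}}.$$

If $\sum_{k\in A}\pi_k\ge1/2$, some $j\in A$ has $\pi_j\ge1/(2K)$, and then $\pi_k\ge1/(8K)$ for all $k\in A$. Otherwise, at least half the weight lies outside $A$, and the risk is at least $\frac12\max_{k\in A}\Delta_k$. In both cases $r_{n+1}\ge\frac1{8K}\sum_{k\in A}\Delta_k$. Summing over $n=0,\dots,T-1$,
$$R^*(\boldsymbol P)\ge\frac1{8K}\sum_k\Delta_k\min\Bigl\{T,\frac1{128mKh_k}\Bigr\}.$$
Comparing this with (B.1) term by term gives the ratio $CmK^2\ln(mK)$. $\square$
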